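\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\<{\langle}
\def\>{\rangle}
\def\reals{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\INT{{\rm INT}}
\def\SDP{{\rm SDP}}
\def\tr{\operatorname{tr}}

\title{Low-Rank Partial Sum-Of-Squares on Grids:\\ Tight Bounds on Spurious Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Partial Sum-Of-Squares (PSOS) relaxations of Erdogdu, Deshpande and Montanari scale to large MAP inference problems because they are solved under a small rank constraint $r$. We determine what this constraint can cost for binary models on the square grid with $n$ vertices, for any degree $d\ge4$ and any covering by regions of bounded diameter. For every rank $4\le r\le cn$, we construct an open set of model parameters on which the relaxation is tight, with a unique solution of rank one, and yet the rank-$r$ problem has a (non-strict) local maximum with relative error $\Omega(1/(r\log r))$. This local maximum gives the wrong value, with full confidence, to a constant fraction of the variables. Thus generic parameters do not remove spurious local maxima at the Barvinok--Pataki rank $O(\sqrt n)$, or at any sublinear rank. Conversely, once $r$ exceeds a constant, every local maximum of every grid model has relative error $O(1/(r\log r))$. The construction is therefore optimal, and the usual $1/r$ rate of Grothendieck-type inequalities is not the right one on the grid. Finally, Gaussian Ising spin glasses in a random field have spurious local maxima with high probability for $4\le r\le c\log n/\log\log n$.
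\end{abstract}

\section{Introduction}

A binary pairwise graphical model on a graph $G=(V,E)$ is described by couplings $(\theta_{ij})_{(i,j)\in E}$ and fields $(\theta_i)_{i\in V}$. Its most likely configuration, the MAP assignment, attains
\begin{align}
\INT(\theta)=\max_{x\in\{\pm1\}^V}U(x;\theta),\qquad
U(x;\theta)=\sum_{(i,j)\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i .
\end{align}
Erdogdu, Deshpande and Montanari \cite{EDM} approach this problem in two steps. They impose the constraints of the Sum-Of-Squares (SOS) hierarchy only inside small regions of $G$, which gives a semidefinite program (SDP) called PSOS. They then follow Burer and Monteiro \cite{BM03} and optimize over Gram vectors in $\reals^r$. Their experiments, on square grids with triangular regions, show almost no gain from ranks above $10$. The second step gives up convexity, and so one should ask how bad a local maximum can be, and how large $r$ must be before all local maxima are global.

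Two kinds of results motivate the choice of rank in \cite{EDM}. The first is \emph{exact}. For an SDP with $m$ constraints and a smooth factorized feasible set, almost every cost matrix has no spurious (that is, non-global) local optimum once $r$ passes the Barvinok--Pataki rank, about $\sqrt{2m}$ \cite{BVB}. This rank is essentially optimal \cite{WW}. For the Max-Cut SDP, spurious local optima exist up to rank $n/2$ \cite{OSV}, but above the Barvinok--Pataki rank they are confined to a null set of costs. Cifuentes \cite{Cif} removes the smoothness assumption for second-order critical points, and notes that regularity might still be needed to treat all local optima. On a grid with bounded regions $m=O(n)$, so these results suggest that rank $O(\sqrt n)$ should suffice for almost all $\theta$.

The second kind is \emph{approximate}. For SOS($2$), all local maxima are within $O(1/r)$ of the optimum, relative to the range of the objective \cite{MMMO}; see also \cite{Mon}. The recent preprint \cite{GL} gives $O(1/r)$ bounds for a class of SDPs with off-diagonal constraints, and studies the sharpness of this rate in that class.

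In this paper we show that for PSOS on the grid, neither $\sqrt n$ nor $1/r$ is the correct answer. All our results concern square grids, degree $d\ge4$, and regions of bounded diameter. This includes the setting of the experiments in \cite{EDM}.

\medskip
\noindent{\bf Spurious local maxima up to linear rank.}
For $4\le r\le cn$ we give an open set of parameters on which PSOS is tight, but the rank-$r$ problem has a local maximum with relative error $\Omega(1/(r\log r))$, cf.\ Section~\ref{sec:lower}. The same parameters work for all degrees and all coverings of a given diameter.

\medskip
\noindent{\bf A matching guarantee.}
For $r$ larger than a constant, every local maximum has relative error $O(1/(r\log r))$, uniformly in $n$ and $\theta$, cf.\ Section~\ref{sec:upper}. The logarithm reflects the recurrence of the plane, and we obtain it from a matrix-valued logarithmic cutoff.

\medskip
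\noindent{\bf Construction and rounding.}
Section~\ref{sec:constr} describes the instances. Small frustrated cycles produce vectors that can be rotated at no cost, and together these vectors block every direction in which a large domain could flip. The CLAP rounding scheme of \cite{EDM} makes the resulting errors permanent.

\medskip
\noindent{\bf Random instances.}
In Section~\ref{sec:glass} we show that large Gaussian spin glasses contain the same obstruction with high probability, for $4\le r\le c\log n/\log\log n$.

\section{Low-Rank Partial Sum-Of-Squares Relaxations}

Throughout, $G$ is the $\ell\times\ell$ grid, $n=\ell^2$, and $|i-j|$ is the $\ell_\infty$ distance on $\mathbb Z^2$. An \emph{$L$-covering} is a family $\cR$ of subsets of $V$, called regions, such that each region has diameter at most $L$ and each edge lies in a region. The triangles and the plaquettes of \cite{EDM} are $1$-coverings. Unless stated otherwise, $c,C>0$ denote constants that depend only on the integer $L\ge1$.

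Fix an even degree $d\ge4$. Let $\cS$ be the family of sets of size at most $d/2$ that lie in a region, including $\emptyset$. A collection $\sigma=(\sigma_S)_{S\in\cS}$ of unit vectors in $\reals^r$ is \emph{feasible} if
\begin{align}\label{eq:feas}
\<\sigma_S,\sigma_T\>=\<\sigma_{S'},\sigma_{T'}\>
\quad\text{whenever $S\triangle T=S'\triangle T'$ and $S,T,S',T'$ lie in one region.}
\end{align}
We write $X_i=\<\sigma_i,\sigma_\emptyset\>$ and $X_{ij}=\<\sigma_i,\sigma_j\>$. The \emph{rank-$r$ problem} is
\begin{align}\label{eq:psos}
\text{maximize}\quad F_\theta(\sigma)=\sum_{(i,j)\in E}\theta_{ij}X_{ij}+\sum_{i\in V}\theta_iX_i
\quad\text{over feasible }\sigma\in(\reals^r)^{\cS}.
\end{align}
For $d=4$ this is the program PSOS($4$) of \cite{EDM}. Let $\SDP(\theta)$ be the optimal value when $r$ is unrestricted. Each assignment $x$ gives the feasible point $\sigma_S=(\prod_{i\in S}x_i)\sigma_\emptyset$, and $U$ has mean zero. Hence $\SDP(\theta)\ge\INT(\theta)\ge0$. A feasible $\sigma$ is a \emph{local maximum} if $F_\theta(\tau)\le F_\theta(\sigma)$ for all feasible $\tau\in(\reals^r)^\cS$ close enough to $\sigma$.

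\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $L\ge1$ there is $c>0$ with the following property. Let $r\ge4$ and
$\ell\ge(3L+1)\lceil\sqrt{r-1}\,\rceil+L$.
There is an open $\ell_\infty$ ball of radius $c/(r\log r)$ in $\reals^{E}\times\reals^V$ such that, for every $\theta$ in the ball, every $L$-covering and every even $d\ge4$:
\begin{enumerate}
\item[(i)] $\SDP(\theta)=\INT(\theta)>0$. The optimal Gram matrix is unique, has rank one, and corresponds to the assignment $x\equiv-1$.
\item[(ii)] The rank-$r$ problem has a local maximum $\sigma$ with $X_i=+1$ for at least $cn$ vertices, and
\[
F_\theta(\sigma)\le\Big(1-\frac{c}{r\log r}\Big)\INT(\theta).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition on $\ell$ allows $r$ to be a constant multiple of $n$. For triangular regions and $r=10$, a $13\times13$ grid is enough.

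Linear rank is the most one could hope for. If $r\ge2|\cS|$, where $|\cS|\le Cn$, then for any feasible $\sigma$ we can place an optimal solution $v$ in the orthogonal complement of the span of $\sigma$. The path $\sqrt{1-t}\,\sigma+\sqrt t\,v$ is feasible and its value is affine in $t$. So every local maximum is global.

Theorem~\ref{thm:lower} is consistent with \cite{BVB,Cif}. Those works perturb all entries of the cost matrix, while we perturb the parameters of the graphical model. For SOS($2$), however, perturbing the parameters is enough. Suppose that all couplings are nonzero. A null vector of the slack matrix at a critical point is then determined, one column of the grid at a time, by its entries at $\emptyset$ and on the first column. Every critical point therefore has rank at most $\ell+1$. A rank-deficient second-order critical point is optimal \cite[Lemma 1]{Cif}, so SOS($2$) has no spurious local maxima for $r\ge\sqrt n+2$. Passing from degree $2$ to degree $4$ thus raises the rank needed for almost all grid models from $O(\sqrt n)$ to $\Theta(n)$.

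Our local maxima are not strict, even modulo a global rotation. Burer and Monteiro \cite{BM05} already identified flat sets as the possible obstruction above the Barvinok--Pataki rank. The theorem describes the landscape of the constrained problem \eqref{eq:psos}. It makes no claim about how often a particular algorithm reaches these points.

\subsection{A matching guarantee}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $L\ge1$ there is $C$ with the following property. For every square grid, every $L$-covering, every even $d\ge4$, every $\theta$ and every $r\ge C$, each local maximum $\sigma$ of the rank-$r$ problem satisfies
\[
F_\theta(\sigma)\ge\Big(1-\frac{C}{r\log r}\Big)\SDP(\theta).
\]
\end{theorem}

Together, the two theorems show that the worst relative error of a local maximum is $\Theta(1/(r\log r))$ for $C\le r\le cn$, whether it is measured against $\SDP(\theta)$ or against $\INT(\theta)$.

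The proof is in Appendix~\ref{app:upper}. As in \cite{MMMO}, we test the second-order optimality condition on directions built from an optimal solution. At each vertex such a direction must avoid a subspace of bounded dimension. Projecting out these subspaces one vertex at a time costs order $1/r$. We remove them gradually, over a distance $r^{1/3}$, and save a factor $\log r$. For scalar functions this is the logarithmic cutoff familiar from two-dimensional spin systems \cite{MS}. The additional difficulty here is that the projections at different vertices do not commute.

\section{Construction and Rounding}\label{sec:constr}

The construction exploits one consequence of the degree-$4$ constraints. If $(i,j)\in E$ and $u_i=\sigma_i-\sigma_\emptyset$, then (see Lemma~\ref{lem:local})
\begin{align}\label{eq:pin}
|\<u_i,\sigma_j\>|\le\tfrac12\|u_i\|^2 .
\end{align}
To first order, a vector sitting at $\sigma_\emptyset$ can only leave in a direction orthogonal to the vectors of its neighbors. This holds however weak the couplings are.

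\subsection{Frames and rings}

Set
\[
q=\lceil\sqrt{r-1}\,\rceil,\qquad h=3L+1,\qquad m=8L,\qquad b=qh+L .
\]
A \emph{cell} is a translate of the $b\times b$ square $\{1-L,\dots,qh\}^2$. It contains the following sets.
\begin{itemize}
\item The \emph{frame} consists of the points of $\{0,\dots,qh\}^2$ with at least one coordinate divisible by $h$.
\item For each $z\in h\cdot\{0,\dots,q-1\}^2$, the boundary cycle of $z+\{1,\dots,2L+1\}^2$ is a \emph{ring}. We list its vertices in cyclic order as $v_1,\dots,v_m$, with $v_1=z+(1,1)$ and $v_m=z+(2,1)$. These two vertices are adjacent to the frame vertices $p=z+(1,0)$ and $p'=z+(2,0)$, respectively.
\end{itemize}
A cell has $q^2\ge r-1$ rings. They are disjoint from the frame, and distinct rings have disjoint pairs $\{p,p'\}$. Each ring is at distance at least $L+1$ from the other rings and from the complement of the cell.

\begin{lemma}\label{lem:poincare}
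There is $c_0=c_0(L)\in(0,1]$ such that, with $\gamma=c_0/(r\log r)$, every real function $f$ on a frame that vanishes at some vertex satisfies
\[
\cE(f):=\sum_{(i,j)\text{ \rm edge of the frame}}(f_i-f_j)^2\ \ge\ 3\gamma\sum_if_i^2 .
\]
\end{lemma}

The form $\cE(f)-\gamma\|f\|^2$ is thus negative on constants and positive definite on each coordinate hyperplane. The use of such forms to create spurious local optima is due to O'Carroll, Srinivas and Vijayaraghavan \cite{OSV}, who call them strictly pseudo-PD. Their construction needs an exact block symmetry of the cost. Here the rings and \eqref{eq:pin} take its place, and this is what makes our instances stable under perturbation.

A \emph{layout} is a set $W\subseteq V$ together with disjoint cells contained in $W$. Let $B$ be the union of their frames and $E_B$ the union of the edge sets of the frames. For each ring define
\begin{align*}
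g(x)&=\sum_{k=1}^{m-1}x_{v_k}x_{v_{k+1}}-x_{v_1}x_{v_m},\\
\pi(x)&=\tfrac12(1-x_p)(1+x_{v_1})+\tfrac12(1-x_{p'})(1+x_{v_m}).
\end{align*}
Put $\eps=\gamma/(4m+1)$. The reference parameters $\theta^*$ are the non-constant coefficients of
\begin{align}\label{eq:ref}
\sum_{(i,j)\in E_B}x_ix_j-\gamma\sum_{i\in B}x_i-\eps\sum_{i\in W\setminus B}x_i+4m\eps\sum_{\rm rings}\big(g(x)-\pi(x)\big).
\end{align}
Each frame is a ferromagnet with a slight preference for $-1$. When it is at $+1$, the term $\pi$ vanishes, and each ring is a frustrated cycle on which the relaxation is not tight. When the frame is at $-1$, the term $\pi$ forces the ring to be integral.

A parameter is \emph{attached} to $W$ if it is a field at a vertex of $W$, or a coupling on an edge with an endpoint in $W$. We say that $\theta$ \emph{fits} the layout if each attached parameter differs from its value in $\theta^*$ by less than $\eps/20$. The other parameters are arbitrary.

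\begin{proposition}\label{prop:main}
Let $r\ge4$, fix an $L$-covering and an even $d\ge4$, and suppose that $\theta$ fits a layout.
\begin{enumerate}
\item[(a)] For every feasible $\tau$, in any dimension, the point $\tau^-_S=(-1)^{|S\cap W|}\tau_{S\setminus W}$ is feasible, and
\[
F_\theta(\tau^-)-F_\theta(\tau)\ge\frac\eps2\sum_{i\in W}\big(1+\<\tau_i,\tau_\emptyset\>\big).
\]
\item[(b)] The rank-$r$ problem has a local maximum $\sigma$ with $\sigma_i=\sigma_\emptyset$ for all $i\in B$.
\end{enumerate}
\end{proposition}

\subsection{Rounding via Confidence Lift and Project}

The CLAP scheme of \cite{EDM} permanently fixes the variables with $|X_i|>0.9$, and then solves the relaxation again on the rest. Suppose that its first solve returns the point $\sigma$ of Proposition~\ref{prop:main}(b). Then all of $B$ is fixed to $+1$. By part (a), applied to assignments, the final output $x$ satisfies $U(x;\theta)\le\INT(\theta)-\eps|B|$, whatever happens in later rounds. In the setting of Theorem~\ref{thm:lower}, the rounded solution therefore also has relative error $\Omega(1/(r\log r))$.

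\section{Ising Spin Glass}\label{sec:glass}

Proposition~\ref{prop:main} only constrains the parameters attached to the cells. It therefore applies to random models, including the two Gaussian ensembles tested in \cite{EDM}.

\begin{theorem}\label{thm:random}
Let $\theta_{ij}\sim{\sf N}(0,1)$ and $\theta_i\sim{\sf N}(0,s^2)$ be independent, with $s>0$. There are $c,C>0$, depending only on $L$ and $s$, such that for any rank $4\le r\le c\log n/\log\log n$ the following holds with probability tending to $1$ as $n\to\infty$. For every $L$-covering and every even $d\ge4$, the rank-$r$ problem has a local maximum whose value is at least $nr^{-Cr}$ below the global maximum of that problem. This local maximum has $X_i=+1$ on at least $nr^{-Cr}$ vertices at which every MAP assignment equals $-1$.
\end{theorem}

The proof is in Appendix~\ref{app:random}. For each fixed rank $r\ge4$ the loss is proportional to $n$. The constant we obtain is very small, so the theorem does not conflict with the experiments of \cite{EDM} on spin glasses with $n\le900$. We do not know the largest rank at which these random models have spurious local maxima.

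\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminaries}

For $W'\subseteq V$ and $a\in\{\pm1\}^{W'}$, write $a(S)=\prod_{i\in S\cap W'}a_i$. The \emph{freezing} of $\tau$ to $a$ is the point $\tau^a_S=a(S)\,\tau_{S\setminus W'}$. Note that $(\tau^a)^a=\tau^a$.

\begin{lemma}\label{lem:local}
Let $\tau$ be feasible, with moments $X_i,X_{ij}$. For every edge $(i,j)$ and all $\alpha,\beta\in\{\pm1\}$,
\begin{align}\label{eq:four}
1+\alpha X_i+\beta X_j+\alpha\beta X_{ij}\ge0 .
\end{align}
In particular $|X_i-X_j|\le1-X_{ij}$, and \eqref{eq:pin} holds. Moreover $\tau^a$ is feasible, and for any parameters $\xi$,
\begin{align}\label{eq:freeze}
|F_\xi(\tau)-F_\xi(\tau^a)|\le5\|\xi\|_\infty\sum_{i\in W'}(1-a_iX_i).
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:feas}, the left side of \eqref{eq:four} equals $\frac14\|\tau_\emptyset+\alpha\tau_i+\beta\tau_j+\alpha\beta\tau_{ij}\|^2$. Taking $\beta=-\alpha$ gives $|X_i-X_j|\le1-X_{ij}$. For signs $a_i,a_j$, other choices of $\alpha,\beta$ give
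\begin{align}\label{eq:two}
|X_{ij}-a_iX_j|\le1-a_iX_i,\qquad |X_{ij}-a_ia_j|\le(1-a_iX_i)+(1-a_jX_j).
\end{align}
The first inequality with $a_i=1$ is \eqref{eq:pin}.

The point $\tau^a$ is feasible because $a(S)a(T)=a(S\triangle T)$ and $(S\setminus W')\triangle(T\setminus W')=(S\triangle T)\setminus W'$. Freezing changes $X_i$ by $1-a_iX_i$ in absolute value for $i\in W'$. It changes the moment of an edge with one or two endpoints in $W'$ by at most the corresponding bound in \eqref{eq:two}. Each vertex carries one field and at most four couplings, which proves \eqref{eq:freeze}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Regard the junctions $h\cdot\{0,\dots,q\}^2$ as a $(q+1)\times(q+1)$ grid. By Cauchy--Schwarz, the restriction of $f$ has energy at most $h\cE(f)$ on this grid. Its Laplacian has an orthonormal eigenbasis of products of cosines, indexed by $0\le k_1,k_2\le q$. Each eigenfunction is bounded by $2/(q+1)$, and its eigenvalue is
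\[
4\sin^2\frac{\pi k_1}{2(q+1)}+4\sin^2\frac{\pi k_2}{2(q+1)}\ \ge\ \frac{4(k_1^2+k_2^2)}{(q+1)^2}.
\]
Let $\bar f$ be the mean of $f$ over the junctions. Expanding in this basis and applying Cauchy--Schwarz, we get at each junction $j$
\[
(f_j-\bar f)^2\le h\cE(f)\sum_{(k_1,k_2)\neq(0,0)}\frac1{k_1^2+k_2^2}\le C\cE(f)\log r .
\]
Every frame vertex $i$ is within $h$ steps of a junction $j$, so $(f_i-f_j)^2\le h\cE(f)$. Since $f$ vanishes somewhere, it follows that $\max_if_i^2\le C\cE(f)\log r$. The frame has at most $b^2\le Cr$ vertices, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Write $\theta=\theta^*+\xi+\theta^{\rm out}$. Here $\xi$ is supported on the parameters attached to $W$, with $\|\xi\|_\infty<\eps/20$, and $\theta^{\rm out}$ is supported on the others. Freezing a subset of $W$ does not change $F_{\theta^{\rm out}}$. We write $g(\tau)$ and $\pi(\tau)$ for the values obtained by expanding these polynomials and replacing $x_i,x_ix_j$ with the moments $X_i,X_{ij}$ of $\tau$. Put $\delta_i=1+X_i\ge0$.

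\medskip
\noindent{\bf Part (a).}
The point $\tau^-$ is the freezing of $W$ to $-1$. For each ring, \eqref{eq:two} gives
\[
g(\tau)-g(\tau^-)\le1-X_{v_1v_m}\le\delta_{v_1}+\delta_{v_m}.
\]
By \eqref{eq:four} we have $1+X_p-X_{v_1}-X_{pv_1}\ge0$. This rearranges to
\[
\tfrac12(1-X_p+X_{v_1}-X_{pv_1})\ge\delta_{v_1}-\delta_p,
\]
and the same holds for $p'$ and $v_m$. Since $\pi(\tau^-)=0$, we obtain
\[
(g-\pi)(\tau)-(g-\pi)(\tau^-)\le\delta_p+\delta_{p'}.
\]
The frame couplings are maximized at $\tau^-$. Therefore
\[
F_{\theta^*}(\tau)-F_{\theta^*}(\tau^-)\le-(\gamma-4m\eps)\sum_{i\in B}\delta_i-\eps\sum_{i\in W\setminus B}\delta_i=-\eps\sum_{i\in W}\delta_i .
\]
By \eqref{eq:freeze}, the perturbation $\xi$ adds at most $(\eps/4)\sum_{i\in W}\delta_i$. This proves (a).

\medskip
\noindent{\bf Part (b).}
Let $W'$ be $W$ with all rings removed. Set $a_i=+1$ on $B$ and $a_i=-1$ on $W'\setminus B$. Call a feasible point $\tau\in(\reals^r)^\cS$ \emph{frozen} if $\tau=\tau^a$. The frozen points form a nonempty compact set, on which every $\pi$ vanishes. Let $\sigma$ maximize $F_\theta$ over this set.

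A region that meets a ring lies in the union of that ring and $W'$. In such a region, every index $S$ that misses the ring has $\sigma_S=a(S)\sigma_\emptyset$. We can therefore modify the vectors whose index meets a given ring without affecting the constraints on any other non-frozen vector.

\medskip
\emph{Step 1: each ring has $\sigma_{v_1}\neq\pm\sigma_\emptyset$.}
Suppose that $\sigma_{v_1}=\pm\sigma_\emptyset$ for some ring. By Lemma~\ref{lem:local},
\[
1-X_{v_1v_m}=|X_{v_1}-X_{v_m}|\le\sum_{k=1}^{m-1}(1-X_{v_kv_{k+1}}),
\]
so $g(\sigma)\le m-2$. The terms of \eqref{eq:ref} that involve this ring then sum to at most $4m\eps(m-2)+m\eps$. We construct a better frozen point.

Divide $v_1,\dots,v_m$ into three consecutive arcs with $3L$, $3L$ and $2L$ vertices. No region meets all three arcs. Indeed, a region cannot meet two opposite sides of the ring. If it meets two adjacent sides, then its ring vertices are within $L$ steps of their common corner. So its ring vertices always lie among $2L+1$ consecutive ones, whereas meeting three arcs requires at least $2L+2$.

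Put $w_\emptyset=\sigma_\emptyset$. Choose unit vectors $w_1,w_2,w_3$ at angles $0^\circ,60^\circ,120^\circ$ in a plane orthogonal to $\sigma_\emptyset$. Since $r\ge4$, there is a unit vector $e$ orthogonal to this plane and to $\sigma_\emptyset$. For distinct $\alpha,\beta\in\{1,2,3\}$ set
\[
w_{\{\alpha,\beta\}}=\<w_\alpha,w_\beta\>\,\sigma_\emptyset+\tfrac{\sqrt3}{2}\,e .
\]
For $I,J\subseteq\{\alpha,\beta\}$, the product $\<w_I,w_J\>$ equals $1$, $0$ or $\<w_\alpha,w_\beta\>$ according as $|I\triangle J|$ is $0$, $1$ or $2$.

Let $\phi(S)\subseteq\{1,2,3\}$ be the set of arcs that contain an odd number of elements of $S$. For each $S\in\cS$ that meets the ring, replace $\sigma_S$ by $a(S)w_{\phi(S)}$. In a region that meets the ring, this formula now describes every vector. Since $\phi(S)\triangle\phi(T)=\phi(S\triangle T)$ and the region meets at most two arcs, \eqref{eq:feas} holds. The other regions are unaffected. So the new point is feasible and frozen.

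At the new point, $X_v=0$ on the ring and $g=(m-3)+\frac32$. Hence $F_{\theta^*}$ has increased by at least $2m\eps-m\eps=m\eps$. At most $5m$ terms of $F_\xi$ have changed, each by less than $\eps/10$, and $F_{\theta^{\rm out}}$ is unchanged. Thus $F_\theta$ has strictly increased, contradicting the choice of $\sigma$.

\medskip
\emph{Step 2: rotating the rings.}
Extend $e_1=\sigma_\emptyset$ to an orthonormal basis $e_1,\dots,e_r$. Take an orthogonal map that fixes $e_1$, and apply it to all $\sigma_S$ with $S$ meeting a given ring. This preserves the Gram matrix of every region, so the result is again a frozen maximizer. Each cell has at least $r-1$ rings. By Step 1, we may therefore assume the following: in each cell, for each $t\in\{2,\dots,r\}$, some ring has
\begin{align}\label{eq:anchor}
\sigma_{v_1}\in\operatorname{span}(e_1,e_t),\qquad\<\sigma_{v_1},e_t\>\neq0 .
\end{align}

\medskip
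\emph{Step 3: local maximality.}
Let $\tau\in(\reals^r)^\cS$ be feasible. For $i\in B$ put $u_i=\tau_i-\tau_\emptyset$, and write
\[
\|u\|^2=\sum_{i\in B}\|u_i\|^2,\qquad \cE(u)=\sum_{(i,j)\in E_B}\|u_i-u_j\|^2 .
\]
On $B$ we have $1-X_i=\frac12\|u_i\|^2$ and $1-X_{ij}=\frac12\|u_i-u_j\|^2$. Freezing $W'$ does not change the moments within a ring, so
\[
F_{\theta^*}(\tau)-F_{\theta^*}(\tau^a)=-\tfrac12\cE(u)+\tfrac\gamma2\|u\|^2-\eps\sum_{i\in W'\setminus B}\delta_i-4m\eps\sum_{\rm rings}\pi(\tau).
\]
By \eqref{eq:four}, $\pi(\tau)\ge0$. By \eqref{eq:freeze}, the perturbation $\xi$ adds at most $\frac\eps8\|u\|^2+\frac\eps4\sum_{i\in W'\setminus B}\delta_i$. Finally $F_\theta(\tau^a)\le F_\theta(\sigma)$. Together these give
\begin{align}\label{eq:key}
F_\theta(\tau)-F_\theta(\sigma)\le-\tfrac12\cE(u)+\gamma\|u\|^2 .
\end{align}

Suppose that feasible points $\tau^k\to\sigma$ satisfy $F_\theta(\tau^k)>F_\theta(\sigma)$. The corresponding $u^k$ tend to $0$. By \eqref{eq:key} they are nonzero, and $\cE(u^k)<2\gamma\|u^k\|^2$. Along a subsequence, $u^k/\|u^k\|$ converges to some $\bar u$ with $\|\bar u\|=1$ and $\cE(\bar u)\le2\gamma$.

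We have $\<u^k_i,\tau^k_\emptyset\>=-\frac12\|u^k_i\|^2$ for $i\in B$. For each ring, \eqref{eq:pin} gives $|\<u^k_p,\tau^k_{v_1}\>|\le\frac12\|u^k_p\|^2$. Dividing by $\|u^k\|$ and passing to the limit,
\[
\<\bar u_i,e_1\>=0\ \text{ for all }i\in B,\qquad\<\bar u_p,\sigma_{v_1}\>=0\ \text{ for every ring.}
\]
By \eqref{eq:anchor}, each of the $r$ functions $i\mapsto\<\bar u_i,e_t\>$ vanishes somewhere on each frame. Summing Lemma~\ref{lem:poincare} over $t$ and over the frames gives $\cE(\bar u)\ge3\gamma$, a contradiction. So $\sigma$ is a local maximum. \qed

\subsection{Conclusion of the proof}

By hypothesis $b\le\ell$. Take the layout with $W=V$ and $\lfloor\ell/b\rfloor^2$ disjoint cells. The parameters that fit it form an open ball of radius $\eps/20\ge c/(r\log r)$, which does not depend on $\cR$ or $d$. Let $\theta$ lie in this ball.

Since $W=V$, every $\tau^-$ represents the assignment $x\equiv-1$. Proposition~\ref{prop:main}(a) shows that this assignment attains $\SDP(\theta)$, and that every optimal $\tau$ has $X_i=-1$ for all $i$. For $i\in S$ we then have $\<\tau_S,\tau_{S\setminus\{i\}}\>=X_i=-1$. By induction, $\tau_S=(-1)^{|S|}\tau_\emptyset$. Also $\INT(\theta)>0$, because $U$ is non-constant and has mean zero. This proves (i).

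The cells cover at least $n/4$ vertices. Each frame has at least $q^2h\ge b^2/(4h)$ vertices, so $|B|\ge n/(16h)$. By Proposition~\ref{prop:main}, there is a local maximum $\sigma$ with $X_i=1$ on $B$ and
\[
\INT(\theta)-F_\theta(\sigma)\ge\eps|B|\ge\frac{\eps n}{16h}.
\]
There are at most $3n$ parameters, each at most $2$ in absolute value. Hence $\INT(\theta)\le6n$, and the relative error is at least $\eps/(96h)\ge c/(r\log r)$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For matrices, $\<\cdot,\cdot\>$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

\subsection{A matrix-valued logarithmic cutoff}

\begin{lemma}\label{lem:cutoff}
For every $D$ there is $C_D$ such that the following holds for $r\ge C_D$. Let $(P_j)_{j\in\mathbb Z^2}$ be orthogonal projections in $\reals^r$, each of rank at most $D$. Then there are $r\times r$ matrices $(A_i)_{i\in\mathbb Z^2}$ with $P_iA_i=0$, $\|A_i\|=1$, and
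\[
\|A_i-A_{i'}\|^2\le\frac{C_D}{r\log r}\qquad\text{whenever }|i-i'|\le1 .
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $D$. Put $\rho=\lfloor r^{1/3}\rfloor$, and take $r$ so large that $\rho\ge3$ and $D(2\rho+1)^2\le r/2$. For $t\ge0$ define
\[
w(t)=\Big(\frac\rho{t+1}-1\Big)_+,\qquad\psi(t)=\Big(1-\frac t{\log\rho}\Big)_+,
\]
and set
\[
M_i=I+\sum_jw(|i-j|)^2P_j,\qquad G_i=\psi(\log M_i).
\]

\emph{Step 1: $\|\log M_i-\log M_{i'}\|^2\le C\log\rho$ when $|i-i'|\le1$.}
For $\lambda\in[0,1]$ let
\[
t_j=(1-\lambda)|i-j|+\lambda|i'-j|,\qquad k_j=w(t_j)^2,\qquad M=I+\sum_jk_jP_j .
\]
This is a $C^1$ path from $M_i$ to $M_{i'}$, and we denote $d/d\lambda$ by a dot. If $k_j=0$ then $\dot k_j=0$. We may therefore restrict all sums to those $j$ with $k_j>0$, and these satisfy $|i-j|\le\rho$.

Put $K_j=k_jM^{-1/2}P_jM^{-1/2}$ and $\alpha_j=\dot k_j/k_j$. The matrices $K_j$ are positive semidefinite of rank at most $D$, and $\sum_jK_j\preceq I$. Since also $M\succeq I$,
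\begin{align}\label{eq:trK}
\tr K_j\le D\min(1,k_j).
\end{align}
Using $\tr(K_jK_{j'})\ge0$ and $2\alpha_j\alpha_{j'}\le\alpha_j^2+\alpha_{j'}^2$, we get
\[
\|M^{-1/2}\dot MM^{-1/2}\|^2=\sum_{j,j'}\alpha_j\alpha_{j'}\tr(K_jK_{j'})\le\sum_j\alpha_j^2\tr K_j\le D\sum_j\alpha_j^2\min(1,k_j).
\]
We have $|\dot t_j|\le1$ and $t_j+1\ge(|i-j|+1)/2$. Therefore
\[
\alpha_j^2\min(1,k_j)\le\frac{4w'(t_j)^2}{\max(1,w(t_j))^2}\le\frac{16\,w'(t_j)^2}{(1+w(t_j))^2}=\frac{16}{(t_j+1)^2}\le\frac{64}{(|i-j|+1)^2}.
\]
There are $8t$ sites at distance $t\ge1$ from $i$, so $\|M^{-1/2}\dot MM^{-1/2}\|^2\le C\log\rho$.

We next use the standard inequality $\|\frac d{d\lambda}\log M\|\le\|M^{-1/2}\dot MM^{-1/2}\|$, known as the exponential metric increasing property \cite[Ch.~6]{Bha}. To verify it, work in an eigenbasis of $M$ with eigenvalues $\mu_s$. The $(s,t)$ entry of $\frac d{d\lambda}\log M$ is $\dot M_{st}$ divided by the logarithmic mean of $\mu_s$ and $\mu_t$, and this mean is at least $\sqrt{\mu_s\mu_t}$. Integrating over $\lambda$ completes Step 1.

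\medskip
\emph{Step 2: $\|G_i-G_{i'}\|^2\le C/\log\rho$.}
Let $H,H'$ be positive semidefinite, with orthonormal eigenvectors $e_s,e'_t$ and eigenvalues $\eta_s,\eta'_t$. Then
\[
\|\psi(H)-\psi(H')\|^2=\sum_{s,t}\big(\psi(\eta_s)-\psi(\eta'_t)\big)^2\<e_s,e'_t\>^2\le\frac{\|H-H'\|^2}{(\log\rho)^2}.
\]
Apply this to $\log M_i$ and $\log M_{i'}$, and use Step 1.

\medskip
\emph{Step 3: projection and normalization.}
For $\mu\ge1$ we have $\psi(\log\mu)^2\le\rho/\mu$, so $G_i^2\preceq\rho M_i^{-1}$. The coefficient of $P_i$ in $M_i$ is $(\rho-1)^2$. By \eqref{eq:trK} at $\lambda=0$,
\[
\|P_iG_i\|^2\le\rho\tr(P_iM_i^{-1})\le\frac{\rho D}{(\rho-1)^2}\le\frac C{\log\rho}.
\]
Thus $\tilde A_i=(I-P_i)G_i$ satisfies $P_i\tilde A_i=0$ and $\|\tilde A_i-\tilde A_{i'}\|^2\le C/\log\rho$.

The matrix $\tilde A_i$ is the identity on the common kernel of the $P_j$ with $|i-j|\le\rho$. This kernel has dimension at least $r/2$, so $\|\tilde A_i\|^2\ge r/2$. Set $A_i=\tilde A_i/\|\tilde A_i\|$. Then $\|A_i-A_{i'}\|\le2\|\tilde A_i-\tilde A_{i'}\|/\|\tilde A_i\|$, which proves the lemma.
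\end{proof}

\subsection{From the cutoff to the guarantee}

View $\sigma$ as a matrix with rows $\sigma_S$. Write $S\sim T$ if $S\cup T$ lies in a region. The constraints, including the unit norms, have the form $\cA(\sigma\sigma^{\sf T})={\bf b}$, where the linear map $\cA$ reads only entries $(S,T)$ with $S\sim T$. The objective is $F(\sigma)=\<\Theta,\sigma\sigma^{\sf T}\>$, where $\Theta$ is symmetric, has zero diagonal, and is supported on such entries. Note that $\cA(I)={\bf b}$ and $\<\Theta,I\>=0$.

Let $D=2^{(2L+1)^2}$. For each nonempty $S\in\cS$ choose a vertex $i(S)\in S$. Every $T\sim S$ lies within distance $L$ of $i(S)$, so there are at most $D$ such sets $T$. We assume that $r>2D$ and $r\ge C_D$.

\medskip
\emph{Step 1: approximate multipliers.}
Lagrange multipliers need not exist at $\sigma$, so we use a standard penalty argument (cf.\ \cite{AHRS}). Fix a closed ball around $\sigma$ in which no feasible point has a larger value. Let $\tau^k$ maximize
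\[
\<\Theta,\tau\tau^{\sf T}\>-\tfrac k2\|\cA(\tau\tau^{\sf T})-{\bf b}\|^2-\|\tau-\sigma\|^4
\]
over all matrices $\tau$ in this ball. The maximum is at least $F(\sigma)$. Hence every limit point $\tau$ of $(\tau^k)$ is feasible and satisfies $F(\tau)-\|\tau-\sigma\|^4\ge F(\sigma)$. So $\tau^k\to\sigma$, and $\tau^k$ is an interior point for large $k$. Define
\[
y^k=k\big(\cA(\tau^k\tau^{k\sf T})-{\bf b}\big),\qquad Z^k=\cA^*y^k-\Theta+6\|\tau^k-\sigma\|^2I .
\]
The symmetric matrix $Z^k$ is supported on pairs $S\sim T$. The Hessian of $\|\tau-\sigma\|^4$ is at most $12\|\tau-\sigma\|^2$ times the identity. The first- and second-order conditions at $\tau^k$ therefore give
\begin{align}\label{eq:kkt}
Z^k\tau^k\to0,\qquad\<Z^k,uu^{\sf T}\>\ge0\quad\text{whenever }\cA(\tau^ku^{\sf T}+u\tau^{k\sf T})=0 .
\end{align}
By the definition of $y^k$, we have $\<y^k,{\bf b}\>\le\<y^k,\cA(\tau^k\tau^{k\sf T})\>$. The right side equals $\<Z^k,\tau^k\tau^{k\sf T}\>+F(\sigma)+o(1)=F(\sigma)+o(1)$. Thus every fixed $Y$ with $\cA(Y)={\bf b}$ satisfies
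\begin{align}\label{eq:dual}
\<Z^k,Y\>\le F(\sigma)-\<\Theta,Y\>+o(1).
\end{align}

\medskip
\emph{Step 2: $Z^k$ is almost positive semidefinite.}
Fix a large $k$ and drop it from the notation. For $i\in V$, let $P_i$ project onto the span of those $\tau_T$ for which $T$ is contained in the ball of radius $L$ around $i$. This includes $T=\emptyset$. For $i\notin V$ put $P_i=0$. All these projections have rank at most $D$.

Call $u$ \emph{admissible} if $u_\emptyset=0$ and $P_{i(S)}u_S=0$ for all $S\ne\emptyset$. An admissible $u$ has $\<u_S,\tau_T\>=0$ whenever $S\sim T$. By \eqref{eq:kkt}, it satisfies $\<Z,uu^{\sf T}\>\ge0$.

Let $S,T\neq\emptyset$. Since $r>2D$, some unit vector is annihilated by both $P_{i(S)}$ and $P_{i(T)}$. Take $u_S,u_T$ to be multiples of this vector and all other rows to be zero. This shows that the principal submatrix of $Z$ on $\{S,T\}$ is positive semidefinite:
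\begin{align}\label{eq:minor}
Z_{SS}\ge0,\qquad|Z_{ST}|\le\sqrt{Z_{SS}Z_{TT}} .
\end{align}

Take the matrices $A_i$ of Lemma~\ref{lem:cutoff}. For nonempty $S\sim T$ we have $|i(S)-i(T)|\le L$, so
\[
0\le1-\<A_{i(S)},A_{i(T)}\>=\tfrac12\|A_{i(S)}-A_{i(T)}\|^2\le\beta:=\frac{L^2C_D}{r\log r}.
\]
Let $z\in\reals^\cS$ have $z_\emptyset=0$. For each standard basis vector $e_t$ of $\reals^r$, the direction $u_S=z_SA_{i(S)}e_t$ is admissible. Summing over $t$ gives
\[
\sum_{S,T\ne\emptyset}Z_{ST}z_Sz_T\<A_{i(S)},A_{i(T)}\>\ge0 .
\]
With \eqref{eq:minor} and $\kappa:=D\beta$, we conclude that
\begin{align}\label{eq:almost}
z^{\sf T}Zz\ \ge\ -\beta\sum_{S\sim T}|Z_{ST}z_Sz_T|\ \ge\ -\kappa\sum_{S\neq\emptyset}Z_{SS}z_S^2\qquad\text{whenever }z_\emptyset=0 .
\end{align}
We take $r$ large enough that $\kappa\le1/2$.

\medskip
\emph{Step 3: the index $\emptyset$.}
Define $\nu^k\in\reals^\cS$ by $\nu^k_S=\<\tau^k_S,\tau^k_\emptyset\>/\|\tau^k_\emptyset\|^2$. Then $\nu^k_\emptyset=1$ and $\omega_k:=\|\nu^k\|_\infty\to1$. Also $Z^k\nu^k\to0$, by \eqref{eq:kkt}. For any fixed $z\in\reals^\cS$, apply \eqref{eq:almost} to $z-z_\emptyset\nu^k$. The terms containing $Z^k\nu^k$ tend to zero, so
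\begin{align}\label{eq:all}
z^{\sf T}Z^kz\ge-\kappa\sum_{S\ne\emptyset}Z^k_{SS}\,(z_S-z_\emptyset\nu^k_S)^2-o(1).
\end{align}

Let $\Gamma_k=\sum_{S\ne\emptyset}Z^k_{SS}\ge0$. Taking $z$ to be the indicator of the index $\emptyset$ gives $Z^k_{\emptyset\emptyset}\ge-\kappa\omega_k^2\Gamma_k-o(1)$. By \eqref{eq:dual} with $Y=I$,
\[
(1-\kappa\omega_k^2)\,\Gamma_k\le\tr Z^k+o(1)\le F(\sigma)+o(1).
\]
Hence $\limsup_k\Gamma_k\le2\,\SDP(\theta)$.

Finally, let $Y=vv^{\sf T}$ be an optimal solution of the SDP, with unit rows $v_S$. Sum \eqref{eq:all} over the columns of $v$, and use $\|v_S-\nu^k_Sv_\emptyset\|\le1+\omega_k$. Together with \eqref{eq:dual}, this gives
\[
F(\sigma)-\SDP(\theta)\ge\<Z^k,Y\>-o(1)\ge-\kappa(1+\omega_k)^2\,\Gamma_k-o(1).
\]
Letting $k\to\infty$ yields $F(\sigma)\ge(1-8\kappa)\SDP(\theta)$. Since $\kappa=DL^2C_D/(r\log r)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

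Constants in this appendix may depend on $s$. Place $\lfloor\ell/(b+1)\rfloor^2\ge cn/r$ disjoint cells in the grid so that no edge joins two of them. Call a cell \emph{good} if $\theta$ fits the layout consisting of that cell alone. Distinct cells have disjoint sets of attached parameters, so these events are independent.

At most $5b^2\le Cr$ parameters are attached to a cell, and their reference values lie in $[-1,1]$. The Gaussian densities are bounded below on $[-2,2]$, so each parameter falls in its required interval with probability at least $c\eps$. Since $\eps\ge c/(r\log r)$, a cell is good with probability at least $r^{-Cr}$.

The expected number of good cells is therefore at least $nr^{-C'r}$ for some constant $C'$. This exceeds $\sqrt n$ if $r\le c\log n/\log\log n$ with $c$ small enough. By Chebyshev's inequality, at least $\frac12nr^{-C'r}$ cells are good, with probability at least $1-4/\sqrt n$.

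On this event, let $W$ be the union of the good cells and $B$ the union of their frames. Then $\theta$ fits this layout. By Proposition~\ref{prop:main}(b), there is a local maximum $\sigma$ with $X_i=+1$ on $B$. By part (a), the rank-$r$ point $\sigma^-$ has value at least $F_\theta(\sigma)+\eps|B|$. Part (a), applied to assignments, also shows that every MAP assignment equals $-1$ on $W$. Both $|B|$ and $\eps|B|$ are at least $nr^{-Cr}$ for a suitable $C$. \qed

\end{document}
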